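# Center Problems With Forbidden Polygons in Optimal Deterministic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A new facility is to be placed in the plane, outside the interior of a simple polygon with $Q$ edges, so that the largest weighted Euclidean distance to $M$ existing facilities is minimal. For arbitrary positive weights we find all optimal locations deterministically in $O(Q+M\log h)$ time on a real RAM. Here $h\le Q+1$ is the size of a smallest certificate, a set of facilities and edges that rules out the rest of the boundary. The bound is optimal for algebraic computation trees, already for unit weights and convex polygons. The best earlier bound known to us is $O(Q+M\log M)$ expected time for unit weights.

## 1 Restricted Weighted Center Problems

In the classification scheme used by Hamacher and Schöbel [HS97], our problem is $1/P/v_m>0,\,R\text{ polygon}/l_2/\max$. Its data are

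- existing facilities $Ex_m\in\mathbb R^2$, $m\in\mathcal M=\{1,\dots,M\}$,
- weights $v_m>0$,
- a simple polygon $R$, given by its $Q$ edges in boundary order.

Put $n=M+Q$, $g_m(X)=v_m\,l_2(X,Ex_m)$ and $g_S=\max_{m\in S}g_m$. We seek the value

$$z^R=\min_{X\in\mathbb R^2\setminus int(R)}g_{\mathcal M}(X)$$

and the set $Opt^R$ of all locations that attain it.

The unrestricted problem has a unique solution $X^*$, with value $z^*$, which can be found in linear time [Dye86]. For unit weights and convex $R$, the restricted problem is solved in [HS97] in $O(M^3+M^2Q)$ time by checking a finite candidate set. That paper also adapts the candidates to weights and to non-convex polygons. For unit weights, bounds of order $n\log n$ or better followed in [BW02] and [BLR08].

The closest earlier work is that of Barba, Bose and Langerman [BBL14]. For unit weights and a center constrained to a simple polygon, they obtain expected time $O(Q+M\log M)$, with a matching lower bound in terms of $M$ and $Q$. They also obtain linear expected time when the facilities are given as the vertices of a convex polygon, which we do not assume.

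We remove the randomization, allow weights, and replace $\log M$ by a quantity that depends on the instance. A **certificate** consists of a nonempty set $S\subseteq\mathcal M$ and a set $J$ of edges such that

$$g_S(X)>z^R\quad\text{for every point $X$ of every edge not in }J.$$

Let $h$ be the smallest value of $\max\{2,|S|+|J|\}$ over all certificates.

**Theorem 1.1** *For arbitrary positive weights and any simple polygon $R$, the value $z^R$ and the set $Opt^R$ can be computed deterministically in $O(Q+M\log h)$ time, without knowledge of $h$.*

Taking all edges for $J$ gives $h\le Q+1$. Since $M\log Q\le M\log M+Q$, the time is always $O(Q+M\log(1+\min\{M,Q\}))$. It is linear if all but a bounded number of edges are worse than the optimum by a fixed factor (Theorem 5.1).

We use a real RAM that finds roots of polynomials of bounded degree in constant time. No general position is assumed, and logarithms have base 2.

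Section 2 collects the tools. Section 3 proves the deterministic worst-case bound. Section 4 proves Theorem 1.1 and a matching lower bound. Section 5 treats holes and higher dimensions.

## 2 Basic Results for Restricted Weighted Center Problems

Lemmas 2.1–2.3 hold in $\mathbb R^d$ for any fixed $d$. A **piece** is a nonempty closed convex polyhedron given by a bounded number of inequalities, for instance a segment. For a piece $P$, a family $\mathcal P$ of pieces and $\emptyset\ne S\subseteq\mathcal M$, put

$$z(S,P)=\min_{X\in P}g_S(X),\qquad z(S,\mathcal P)=\min_{P\in\mathcal P}z(S,P).$$

The function $g_S^2$ is strictly convex and coercive, so it has a unique minimizer $X(S,P)$ on $P$. The convex sets $\{X\in P:g_m(X)<z(S,P)\}$, $m\in S$, have no common point. Helly's theorem and uniqueness therefore give:

**Lemma 2.1** *Some $B\subseteq S$ with $1\le|B|\le d+1$ satisfies $z(B,P)=z(S,P)$ and $X(B,P)=X(S,P)$.*

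The next two lemmas follow from Matoušek's partition theorem by known arguments. They are proved in the Appendix.

**Lemma 2.2** *For every fixed semialgebraic relation $\Phi(a,b)$ there is an integer $c\ge1$ such that the following holds for all integers $t\ge2$.*

*a) A list of $k$ points $a$ can be divided in $O(k\log t)$ time into at most $t^c$ classes with the following property. For any $b$, one semialgebraic test of bounded size per class **flags** classes with at most $k/t$ members in total, and $\Phi(\cdot,b)$ is constant on every unflagged class.*

*b) A probability distribution on $k$ points $a$ can be replaced, in time polynomial in $k$ and $t$, by one on at most $t^c$ of these points, so that for every $b$ the probability of $\Phi(\cdot,b)$ changes by at most $2/t$.*

We call the division in a) a **$t$-partition** and fix one **representative** in each class. If no representative satisfies $\Phi(\cdot,b)$, then all points that do lie in flagged classes, so there are at most $k/t$ of them. Only finitely many relations occur below, and we use one constant $c$ for all of them.

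**Lemma 2.3** *For $k$ pieces $P$, all values $z(\mathcal M,P)$ and points $X(\mathcal M,P)$ can be computed in $O(M\log(k+1)+k^{O(1)})$ time.*

We return to the plane. If $X^*\notin int(R)$, then $Opt^R=\{X^*\}$. So assume $X^*\in int(R)$. All rays, wedges and angular intervals below have apex $X^*$. A **fan** is a circularly ordered list of segments, none collinear with $X^*$, whose angular intervals have disjoint interiors.

**Lemma 2.4** *In $O(Q)$ time one can find a fan $\mathcal P_0$, with at most one subsegment of each edge of $R$ and no other segments, whose union contains $Opt^R$.*

**Proof.** The function $g_{\mathcal M}$ increases strictly along every ray. An optimal location is therefore the first point of $\partial R$ on its ray. The closure of the set of these first points consists of the non-radial edges of the visibility polygon of $X^*$, which can be computed in linear time [JS87]. Since $R$ is simply connected, the visible part of each edge is connected. ∎

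Thus $z^R=z(\mathcal M,\mathcal P_0)>z^*$. A certificate for the edges gives one for $\mathcal P_0$ that is no larger.

Let $D_m(z)$ be the closed disk with center $Ex_m$ and radius $z/v_m$. The **level sets** are

$$L_S(z)=\{X:g_S(X)\le z\}=\bigcap_{m\in S}D_m(z).$$

If $z>g_S(X^*)$, the interior of $L_S(z)$ is $\{g_S<z\}$. In polar coordinates about $X^*$, its boundary is the lower envelope of $|S|$ circles. Distinct circles meet at most twice, so the envelope has at most $2|S|$ arcs and can be built by divide and conquer [SA95]. Merging it with a fan gives:

**Lemma 2.5** *Let $\mathcal P$ be a fan and $z>g_S(X^*)$. In $O(|\mathcal P|+|S|\log(|S|+1))$ time one can find $P\cap L_S(z)$ and the sign of $z(S,P)-z$ for all $P\in\mathcal P$.*

The circular order also yields a small sample that controls the whole fan.

**Lemma 2.6** *Given a fan $\mathcal P$ and an integer $s\ge1$, one can select in $O(|\mathcal P|)$ time a subfan $\mathcal G$ of $O(s)$ segments with the following property. Suppose that $|S|\le s$, that $z>g_S(X^*)$, and that $z(S,P)<z$ for at most $s$ segments of $\mathcal G$. Then $z(S,P)<z$ for at most $|\mathcal P|/2+3s$ segments of $\mathcal P$.*

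**Proof.** Cut $\mathcal P$ into at most $12s$ runs of at most $\lceil|\mathcal P|/(12s)\rceil$ consecutive segments. In each run take a 4-partition for the relation "the segment meets the open disk". Let $\mathcal G$ consist of all representatives.

At most $2s$ runs have a vertex of $L_S(z)$ in the interior of their angular span. At most $s$ runs have a representative with $z(S,P)<z$. Together these runs contain at most $|\mathcal P|/4+3s$ segments.

In any other run, $z(S,P)<z$ means that $P$ meets one fixed open disk. No representative does, so at most a quarter of the run does. ∎

## 3 Deterministic Algorithm for the Worst Case

In this section an **instance** is a set $\mathcal M$ of $M$ facilities together with a fan $\mathcal P$ of $Q$ segments such that its value satisfies

$$\zeta:=z(\mathcal M,\mathcal P)>g_{\mathcal M}(X^*).$$

The apex $X^*$ stays fixed throughout the recursion, while $\mathcal M,M,Q,n$ refer to the current instance. Put

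$$W=Q+M\log n,\qquad \rho=\lceil n^{\varepsilon}\rceil,\qquad r=\rho^4.$$

The exponents in the terms $r^{O(1)}$ below do not depend on $\varepsilon$. We fix $0<\varepsilon\le1/8$ so small that all these terms are $O(\sqrt n)$. Instances with $n$ below a large constant are solved directly.

The plan is to split an instance along its level set at the unknown level $\zeta$. For this, few facilities may be duplicated, and many numbers must be compared with $\zeta$ at the cost of a single comparison.

### 3.1 Splitting a level set

Let $z>g_{\mathcal M}(X^*)$ and $\emptyset\neq N\subseteq\mathcal M$. Cut $L_N(z)$ into closed **sectors** by finitely many rays, including the four axis directions and the rays through its vertices. Each sector is bounded by a single circular arc, whose ends we call **corners**. Facility $m$ **conflicts** with a sector $\sigma$ if $\sigma\not\subseteq D_m(z)$.

The corners are in strictly convex position. Take a farthest-point Delaunay triangulation of them, that is, a triangulation in which every circumdisk contains all corners. Its edges, including the outer ones, are called **chords**. Each chord divides the circular sequence of sectors into two sides.

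**Lemma 3.1** *If $D_m(z)$ contains both ends of a chord, then all sectors in conflict with $m$ lie on one side of that chord.*

**Proof.** Write $D=D_m(z)$. Let $C$ be a circle through the ends of the chord that encloses all corners. The set $C\setminus D$ is connected and misses both ends. Hence $D$ contains one of the two arcs of $C$ between them. By convexity it contains all corners on that side.

If no sector on that side conflicts with $m$, we are done. Otherwise let $\sigma$ be one that does, with its arc on $C'=\partial D_j(z)$, $j\in N$. The connected set $C'\setminus D$ meets this arc and misses its ends, so it lies within the arc. In all other directions $D$ extends at least as far from $X^*$ as $D_j(z)\supseteq L_N(z)$. Thus $\sigma$ is the only sector in conflict with $m$. ∎

A **splitting at level $z$** consists of at most $2r$ rays, a grouping of the resulting closed wedges into at most $r+1$ **clusters** $\gamma$, and sets $S_\gamma\subseteq\mathcal M$ such that:

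1. $L_{S_\gamma}(z)$ and $L_{\mathcal M}(z)$ coincide in every wedge of $\gamma$.
2. $Q_\gamma+|S_\gamma|\log n=O(W/r)$, where $Q_\gamma$ counts the segments contained in a wedge of $\gamma$.
3. $\sum_\gamma|S_\gamma|\le M+O(n/r)$.

We obtain (3) from a separator. Ramos [Ram01] used separators for a similar purpose in his algorithm for the three-dimensional diameter.

**Lemma 3.2** *After $O(W)$ preprocessing, a splitting at any level $z>g_{\mathcal M}(X^*)$ can be found in $r^{O(1)}$ time, in a form from which each $S_\gamma$ can be listed in $O(|S_\gamma|)$ time. The computation depends on $z$ only through $O(1)$ successive batches of $r^{O(1)}$ semialgebraic tests of bounded size.*

**Proof.** Put $t=r^3$. In the preprocessing, compute a $t$-partition and a $t^{c+1}$-partition of $\mathcal M$ for the conflict relation. Let $N$ be the set of representatives of the first. Also select the ray through the starting point of every $\lfloor n/t\rfloor$-th segment.

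*Sectors.* Cut $L_N(z)$ by the selected rays, the axis directions and the rays through its vertices. This gives $O(t^c)$ sectors. At most $n/t$ segments start in the half-open angular interval of any sector. No member of $N$ conflicts with a sector, so each sector conflicts with at most $M/t$ facilities.

In the second partition, flag every class that is flagged for some sector. This affects $O(M/t)$ facilities. All members of an unflagged class conflict with the same sectors.

Give each sector a load of 1 for every segment that starts in its interval. For each unflagged class that has a conflict, add $\log n$ times its size to the load of one conflicting sector. The total load is at most $W$, and each sector has load at most $2W/t\le W/r$.

*Clusters.* Form the dual tree of the triangulation, and attach each sector as a leaf across its outer chord. Tree edges correspond to chords, and degrees are at most 3. Root the tree at a triangle. Repeatedly cut off a lowest proper subtree whose remaining load is at least $W/r$. This makes at most $r$ cuts and leaves components of load at most $3W/r$.

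Call the ends of the cut chords **cut corners**. The rays of the splitting are the rays through them. Two consecutive sectors can be separated only by a chord that ends at their common corner. Hence the sectors of a wedge belong to one component, and the components define the clusters.

*The sets $S_\gamma$.* Call a facility **special** if it belongs to $N$, lies in a flagged class, or conflicts with a sector that starts at a cut corner. There are $O(t^c+M/r^2)$ special facilities. Let $S_\gamma$ consist of all special facilities and all others that conflict with a sector of $\gamma$.

In the wedges of $\gamma$, the disk of every omitted facility covers $L_N(z)$. Since $N\subseteq S_\gamma$, property (1) follows. The disk of a non-special facility contains all cut corners. By Lemma 3.1 such a facility belongs to at most one $S_\gamma$, and it is counted in the load of that cluster. Since $t^cr^2\log n=O(n)$, properties (2) and (3) follow.

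*Cost.* Each $S_\gamma$ is the union of $N$ and some classes of the second partition, so only classes and representatives have to be handled. One batch of tests determines the envelope of $N$ and the order of the rays. One batch of in-circle tests determines the triangulation. One batch determines the flags and the conflicts of representatives. Finally, the rays are located among the segment endpoints by $r$-ary search, in $O(\log_r n)=O(1)$ batches. ∎

### 3.2 Comparing many levels at once

**Lemma 3.3** *Any $\rho$ given numbers can all be compared with $\zeta$ in total time $O(W)$.*

**Proof.** Numbers up to $g_{\mathcal M}(X^*)$ are smaller than $\zeta$. We may therefore assume that the numbers satisfy $g_{\mathcal M}(X^*)<z_1<\dots<z_\rho$. Compute a splitting at each level $z_j$. We will divide the fan into $\rho$ groups, each of which meets few wedges of *every* splitting.

Sort the at most $2r\rho$ rays of all splittings and keep every $\rho$-th one. The kept rays cut the plane into at most $2r$ **chunks**. Let $x_{\kappa j}$ be the number of wedges of splitting $j$ whose interiors meet chunk $\kappa$. Then

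$$x_{\kappa j}\le2\rho+1,\qquad\sum_\kappa x_{\kappa j}\le4r.$$

Suppose that the chunks are assigned independently and uniformly to $\rho$ groups. Let $y_{ij}$ be the sum of $x_{\kappa j}$ over the chunks of group $i$. Then $\mathbb E y_{ij}\le4\rho^3$ and

$$\mathbb E\sum_{i,j}(y_{ij}-\mathbb Ey_{ij})^2\le\sum_{\kappa,j}x_{\kappa j}^2=O(\rho^2r)=O(\rho^6).$$

Now assign the chunks one at a time, never increasing the conditional expectation of this sum of squares. This takes $r^{O(1)}$ deterministic time and gives $y_{ij}=O(\rho^3)$ for all $i,j$.

Cut the segments at the chunk boundaries. Let $\mathcal P_i$ be the fan of group $i$, and put $\zeta_i=z(\mathcal M,\mathcal P_i)$, or $\zeta_i=\infty$ if that fan is empty. Then $\zeta=\min_i\zeta_i$.

To test whether $\zeta_i\le z_j$, take the $O(\rho^3)$ wedges of splitting $j$ that cover group $i$. Let $S$ be the union of their sets $S_\gamma$. By (1), it suffices to apply Lemma 2.5 to $S$ and $\mathcal P_i$. A wedge overlaps at most two segments that it does not contain. By (2), the test therefore costs $O(\rho^3W/r)=O(W/\rho)$.

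Start with $j=\rho$. For $i=1,\dots,\rho$ in turn, decrease $j$ as long as $j\ge1$ and $\zeta_i\le z_j$. After at most $2\rho$ tests, $j$ is the number of levels smaller than $\zeta$. If $j<\rho$, one application of Lemma 2.5 to the whole instance decides whether $\zeta=z_{j+1}$. ∎

### 3.3 The recursion

**Lemma 3.4** *In $O(W)$ time one can compute a number $z_0\in\mathbb R\cup\{\infty\}$ and instances with $M_\gamma$ facilities and $Q_\gamma$ segments such that $\zeta$ is the minimum of $z_0$ and their values, and*

$$M_\gamma+Q_\gamma\le n^{1-\varepsilon},\qquad\sum_\gamma Q_\gamma\le Q,\qquad\sum_\gamma M_\gamma\le M+n^{1-\varepsilon}.$$

**Proof.** Run Lemma 3.2 at the unknown level $z=\zeta$, as in Megiddo's parametric search [Meg83]. Each test is decided by comparing $\zeta$ with $O(1)$ computable numbers. Sort the $r^{O(1)}$ numbers of a batch and locate $\zeta$ among them by $\rho$-ary search. This takes $O(1)$ applications of Lemma 3.3, so the whole splitting costs $O(W)$.

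At most $2r$ segments are contained in no wedge. Evaluate them by Lemma 2.3, and let $z_0$ be their smallest value. For each cluster with $Q_\gamma>0$, pair $S_\gamma$ with the segments contained in its wedges. For any such segment $P$, property (1) gives

$$\zeta\le z(S_\gamma,P)\le z(\mathcal M,P).$$

Hence these pairs are instances, and the overall minimum is $\zeta$. For large $n$, the size bounds follow from (2), (3) and $W\le n\log n$. ∎

**Theorem 3.5** *The value of an instance can be computed deterministically in $O(Q+M\log n)$ time.*

**Proof.** First apply Lemma 3.4 recursively. With $n_\gamma=M_\gamma+Q_\gamma$ and $n$ large,

$$\sum_\gamma n_\gamma\log n_\gamma\le(1+n^{-\varepsilon})(1-\varepsilon)\,n\log n\le(1-\varepsilon/2)\,n\log n.$$

This gives a preliminary algorithm with running time $O(n\log n)$.

The final algorithm thins the fan before each use of Lemma 3.4. It selects $\mathcal G$ by Lemma 2.6 with $s=M$ and computes $z'=z(\mathcal M,\mathcal G)$ by the preliminary algorithm. By Lemma 2.5, it then keeps only the segments of value less than $z'$. All this costs $O(W)$.

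If no segment remains, then $\zeta=z'$. Otherwise at most $Q/2+3M$ segments remain, and the value is unchanged. The instances that Lemma 3.4 now produces satisfy

$$\sum_\gamma(Q_\gamma+M_\gamma\log n_\gamma)\le\frac Q2+3M+(M+n^{1-\varepsilon})(1-\varepsilon)\log n\le(1-\varepsilon/2)W$$

for large $n$. The total time is therefore $O(W)$. ∎

## 4 Optimal Algorithm for Restricted Weighted Center Problems

We do not search for a smallest certificate. Instead we approximately solve a zero-sum game, whose solution supplies a certificate of size $h^{O(1)}$. Section 4.1 applies to any family $\mathcal P_0$ of pieces in $\mathbb R^d$, with $z^R=z(\mathcal M,\mathcal P_0)$ and with pieces in place of edges in the definition of $h$.

### 4.1 Equilibria

Fix a number $Z>z^R$, for example $g_{\mathcal M}(Y)+1$ for a point $Y$ of some piece. Give the pieces distinct numerical **labels**. A **marked point** is a pair $x=(X,q)$, where $X$ lies in the piece with label $q$. A **row** is a facility $m$ or a label $p$. The payoffs are

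$$a(m,x)=g_m(X),\qquad a(p,x)=\begin{cases}Z&\text{if }p=q,\\0&\text{otherwise.}\end{cases}$$

The function $a$ is semialgebraic, and every row is convex on every piece.

Fix $\theta\in(0,1]$. Let $U$ be a nonempty set of rows and $\mathcal P$ a nonempty family of pieces. A **$\delta$-equilibrium** for $(U,\mathcal P)$ consists of a number $z$, a probability distribution $\mu$ on $U$, and a finitely supported probability distribution $\nu$ on the marked points of $\mathcal P$, such that

$$\mu\{u:a(u,x)\ge z\}\ge\theta-\delta\quad\text{for every marked point $x$ of }\mathcal P,\tag{E1}$$

$$\nu\{x:a(u,x)>z\}\le\theta+\delta\quad\text{for every }u\in U.\tag{E2}$$

Let $S(\mu)$ consist of facility 1 and the facilities in the support of $\mu$. Let $J(\mu)$ consist of the pieces whose labels are in that support.

**Lemma 4.1** *Let $\mathcal P\subseteq\mathcal P_0$, and let $U$ consist of all facilities and the labels of $\mathcal P$. Let $T\ge16$ and $\theta=7/T$, and let $(z,\mu,\nu)$ be a $(6/T)$-equilibrium for $(U,\mathcal P)$.*

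*a) Every $P\in\mathcal P\setminus J(\mu)$ satisfies $z(S(\mu),P)\ge z$.*

*b) If $T>13h$, then $z>z^R$.*

**Proof.** a) By (E1), each point of $P$ has payoff at least $z$ in some row of the support of $\mu$. Either that row is a facility, or its payoff is 0 and $z\le0$. The claim holds in both cases.

b) A smallest certificate gives at most $h$ rows of $U$ such that every marked point of $\mathcal P$ has payoff greater than $z^R$ in one of them. By (E2) and $13h/T<1$, some marked point has payoff at most $z$ in all of them. ∎

To compute equilibria we use Clarkson's idea of repeatedly adding violated constraints to a sample [Cla95]; see [CM96] for its derandomization and [BG95] for a related approach to small covers. Here the idea is applied to both players. The rounds are then averaged, so they need not reach an exact solution.

**Lemma 4.2** *Let $T\ge16$ be an integer and $k=|U|+|\mathcal P|$. A $(6/T)$-equilibrium whose two supports have size at most $T^c$ can be computed in $O(k+T^{O(1)})$ time after preprocessing. The preprocessing treats the facility rows, the label rows and the pieces separately, and costs $O(\log T)$ per element.*

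**Proof.** Put $t=2T^5(2T)^{c(d+1)}$. The procedure is recursive, and $\theta$ stays fixed.

*Small inputs.* Suppose $k<6T^4t^c$. On each piece $P$ mark one arbitrary point and all points $X(B,P)$, where $B$ consists of between 1 and $d+1$ facility rows of $U$. Call these points candidates.

It suffices to satisfy (E1) at the candidates. Indeed, let $x$ be a marked point of $P$, and let $A$ be the set of facility rows with payoff less than $z$ at $x$. By Lemma 2.1, $X(A,P)$ is a candidate; if $A$ is empty, take any candidate on $P$. Every row with payoff less than $z$ at $x$ also has payoff less than $z$ at this candidate.

For each entry $z$ of the finite payoff matrix, solve by linear programming the 0–1 game in which the row player wins when $a(u,x)\ge z$. Choose the largest $z$ for which the value is at least $\theta$. It exists, because the smallest entry gives value 1. The game with winning condition $a(u,x)>z$ then has value less than $\theta$. An optimal row strategy for the first game and an optimal column strategy for the second form a 0-equilibrium. Reduce both supports by Lemma 2.2b with parameter $T$. All this takes $T^{O(1)}$ time.

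*Large inputs.* The preprocessing computes $t$-partitions of the facility rows and of the label rows for the relation $a(u,x)>z$. It also computes a $t$-partition of the labeled pieces for the relation

$$\Psi(P;u_0,\dots,u_d,z):\quad\text{some marked point $x$ of $P$ has }a(u_i,x)<z\text{ for all }i.$$

The **inner loop** takes a set $U'$ of rows. It starts with the family $\mathcal P'$ of representative pieces and performs $T$ rounds. Round $j$ calls the procedure on $(U',\mathcal P')$ with parameter $2T$, which returns a $(3/T)$-equilibrium $(z_j,\mu_j,\nu_j)$. The round then adds to $\mathcal P'$ every class flagged for $\Psi$ by $z_j$ and some $(d+1)$-tuple from the support of $\mu_j$.

Say that a piece of $\mathcal P$ *fails* in round $j$ if one of its marked points violates (E1) for $z_j$, $\mu_j$ and $\delta=3/T$. Failure depends only on which sets of support rows can have payoffs less than $z_j$ simultaneously on the piece. By Helly's theorem, this is determined by the values of $\Psi$ on the tuples above.

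Members of $\mathcal P'$, and in particular the representatives, do not fail. A failing piece therefore lies in a flagged class and joins $\mathcal P'$. Hence **each piece fails at most once**.

The inner loop returns the smallest $z_j$, the corresponding $\nu_j$, and the average of all $\mu_j$. Lowering $z$ preserves (E1), and one failure costs at most $1/T$ in the average. The result satisfies (E1) on all of $\mathcal P$ with $\delta=4/T$, and (E2) on $U'$ with $\delta=3/T$.

The **outer loop** starts with the set $U'$ of representative rows and also performs $T$ rounds. Round $i$ runs the inner loop and obtains $(\bar z_i,\bar\mu_i,\bar\nu_i)$. It adds to $U'$ every class flagged by $\bar z_i$ and some point in the support of $\bar\nu_i$. As before, each row of $U$ violates (E2) with $\delta=3/T$ in at most one round.

Take the largest $\bar z_i$, the corresponding $\bar\mu_i$, and the average of all $\bar\nu_i$. Raising $z$ preserves (E2), so this is a $(4/T)$-equilibrium for $(U,\mathcal P)$. Lemma 2.2b with parameter $T$ turns it into a $(6/T)$-equilibrium with supports of size at most $T^c$.

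*Cost.* There are $T^2$ recursive calls. By the choice of $t$, each has size at most

$$3t^c+\frac{k}{2T^4}\le\frac{k}{T^4}.$$

Apart from these calls and the preprocessing, the work is $O(k+T^{O(1)})$.

Put $T_j=2^jT$ and $\Pi_j=T_0\cdots T_{j-1}$. At depth $j$ there are at most $\Pi_j^2$ calls, each of size at most $k/\Pi_j^4$. The preprocessing and the linear work below the root therefore cost

$$O\Big(\sum_{j\ge1}\frac{k\log T_j}{\Pi_j^2}\Big)=O(k).$$

Depth $j$ is reached only if $\Pi_j^4\le k$. Hence each depth has at most $\sqrt k$ calls, and $j=O(\sqrt{\log k})$. The terms $T_j^{O(1)}$ add up to at most

$$\sqrt k\;2^{O(\sqrt{\log k})}\,T^{O(1)}=O(k^{2/3}T^{O(1)})=O(k+T^{O(1)}).\qquad∎$$

### 4.2 The algorithm

We guess $T$ by repeated squaring, as is customary for output-sensitive convex hulls [Cha96]. An equilibrium for a family of segments means one as in Lemma 4.1, computed by Lemma 4.2. Let $K$ be a sufficiently large constant.

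**Algorithm for restricted weighted center problems**

**Input:** facilities $Ex_m$ with weights $v_m>0$, and a simple polygon $R$

**Output:** $z^R$ and $Opt^R$

1. Compute $X^*$. If $X^*\notin int(R)$, **output** $z^*$ and $\{X^*\}$ and stop.
2. Compute the fan $\mathcal P_0$ and the number $Z$. Set $\ell:=\max\{4,\lceil Q/M\rceil\}$.
3. If $K\ell\ge\log n$, compute $z^R$ by Theorem 3.5 and $Opt^R$ by Lemma 2.5, **output** them and stop. Otherwise set $T:=2^\ell$, $s:=T^c+1$, $\mathcal P:=\mathcal P_0$, $\hat z:=\infty$, and preprocess the facilities for Lemma 4.2.
4. **Repeat** $\ell$ times:

   a) Select $\mathcal G\subseteq\mathcal P$ by Lemma 2.6 and compute an equilibrium $(z,\mu,\nu)$ for $\mathcal G$. If $z\le z^*$, go to 7.

   b) Using Lemma 2.5, delete from $\mathcal P$ all $P$ with $z(S(\mu),P)\ge z$. Set $\hat z:=\min\{\hat z,z\}$. If $\mathcal P=\emptyset$, go to 7.
5. Compute an equilibrium $(z,\mu,\nu)$ for $\mathcal P$. Set $\mathcal P:=J(\mu)$ and $\hat z:=\min\{\hat z,z\}$.
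6. Evaluate the segments of $\mathcal P$ by Lemma 2.3. If $\mathcal P\ne\emptyset$ and $z(\mathcal M,\mathcal P)<\hat z$, **output** this value and the points $X(\mathcal M,P)$ that attain it, and stop.
7. Set $\ell:=2\ell$ and go to 3.

**Proof of Theorem 1.1.** Every deleted segment has value at least $\hat z$. For step 5 this follows from Lemma 4.1a. Any output in step 6 is therefore correct and complete. If $T>13h$, Lemma 4.1b shows that every computed $z$ exceeds $z^R>z^*$. Then no optimal segment is deleted, and the algorithm stops in step 6.

Lemma 4.1a also supplies the hypothesis of Lemma 2.6 in step 4. After $i$ repetitions we therefore have $|\mathcal P|\le Q/2^i+6s$. All equilibria in one pass through steps 3–6 share the preprocessing of the facilities, which costs $O(M\ell)$. Step 4 thus costs $O(Q+M\ell+T^{O(1)})$. Step 5 obeys the same bound, since at most $Q/T+6s$ segments are left. So does step 6, which evaluates at most $T^c$ segments.

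Choose $K$ so that the terms $T^{O(1)}$ are $O(T^K)$. By the test in step 3 they are then $O(n)$. Since $Q\le M\ell$, a pass costs $O(M\ell)$. If step 3 calls Theorem 3.5, then $\log n\le K\ell$, and this call also costs $O(M\ell)$.

The values of $\ell$ double, and the last one is $O(Q/M+\log h)$. Steps 1 and 2 take linear time, so the total is $O(Q+M\log h)$. ∎

### 4.3 Optimality

Lower bounds in terms of $M$ and $Q$ are given in [BBL14]. A short argument of the same kind accounts for $h$.

**Theorem 4.3** *Let $4\le H\le Q$. Consider instances with at most $M$ facilities of unit weight, a convex polygon with at most $Q$ edges, and $h\le H$. In the algebraic computation tree model, computing $z^R$ and $Opt^R$ for these instances takes $\Omega(Q+M\log H)$ steps in the worst case.*

**Proof.** Every facility must be read, which gives $\Omega(M)$. Next place one facility at the center of a regular $Q$-gon, and move one vertex slightly inward. Then $h\le3$. Moving any other vertex inward by twice as much changes $z^R$, which gives $\Omega(Q)$.

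Let $k$ be the largest even integer with $k\le\min\{H-1,M/2\}$. Since $M\log Q\le Q+M\log M$, it remains to prove $\Omega(M\log k)$ for large $k$.

Let $R$ be a regular $k$-gon centered at the origin whose edge midpoints $Y_1,\dots,Y_k$ are unit vectors. Then $h\le k+1\le H$. Place $k$ facilities at the midpoints. One of them is $-Y_j$, so these facilities give edge $j$ the value 2, attained only at $Y_j$.

Place the other $M-k$ facilities on a circle about the origin with a fixed radius $\lambda$ slightly greater than 1. Let $A$ be the set of points on this circle within distance 2 of all $Y_j$. It omits the $k$ points $-\lambda Y_j$ and contains the points of the circle midway between them. Thus $A$ has at least $k$ components.

There are $k$ optimal locations of value 2 exactly when all the other facilities lie in $A$. The output therefore decides membership in $A^{M-k}$, which has at least $k^{M-k}$ components. By Ben-Or's theorem [Ben83], deciding a subset of $\mathbb R^D$ with $C$ components takes $\Omega(\log C)-O(D)$ steps. This is $\Omega(M\log k)$. ∎

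For unit weights and squared distances, our algorithm uses roots only inside sign tests that involve boundedly many of them. By quantifier elimination it can be run as an algebraic computation tree, so the two bounds match in the same model.

## 5 Extensions

In this section $h$ is defined with respect to the $Q$ given pieces in $\mathbb R^d$, where $d$ is fixed.

### 5.1 Instances with small certificates

**Theorem 5.1** *Let $0<\eta\le1$. If only $k$ pieces have value at most $(1+\eta)z^R$, then $h\le k+O(\eta^{-d/2})$. In particular, for a simple polygon with only $k$ such edges, the algorithm of Section 4 takes $O(Q+M\log(1+k+1/\eta))$ time.*

**Proof.** Every finite set in $\mathbb R^{d+1}$ has a subset of size $O(\eta^{-d/2})$ that preserves its width in every direction up to a factor $1+\eta$ [AHV04]. Apply this to the points $\pm(v_m,v_mEx_m)$, and let $S$ be the set of facilities that occur in the subset. Since

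$$g_m(X)=\max_{\|e\|=1}\big|\langle(v_m,v_mEx_m),(\langle e,X\rangle,-e)\rangle\big|,$$

we get $g_S\ge g_{\mathcal M}/(1+\eta)$ everywhere. Hence $S$ and the $k$ pieces form a certificate. ∎

### 5.2 Polyhedra in higher dimensions

If $R\subseteq\mathbb R^d$ is a convex polyhedron given by $Q$ inequalities, the feasible set is a union of $Q$ closed halfspaces. We take these as the pieces.

**Theorem 5.2** *a) For fixed $d$ and positive weights, all minimizers of $g_{\mathcal M}$ over a union of $Q$ pieces can be found deterministically in $O(n\log h+h^{O(1)})$ time.*

*b) For unit weights and a forbidden convex polyhedron in $\mathbb R^3$, all optimal locations can be found in $O(n\log h)$ expected time.*

**Proof.** a) For $T=16,16^2,16^4,\dots$, run steps 5 and 6 on the whole family, starting each time with $\hat z=\infty$. A pass costs $O(n\log T+T^{O(1)})$. As before, any output is correct, and a pass succeeds once $T>13h$.

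b) It suffices to give an algorithm with expected time $O(n\log n)$ and to run it in parallel with a). Indeed, if the term $h^{O(1)}$ exceeds $n$, then $\log n=O(\log h)$. Assume $X^*\in int(R)$.

For $z>z^*$, the set $L_{\mathcal M}(z)$ is an intersection of congruent balls. It has complexity $O(M)$ and can be built in $O(M\log n)$ expected time [CS89]. It has a unique extreme point in each direction. Grouping directions by the face, edge or vertex that contains this point subdivides the unit sphere by $O(M)$ circular arcs. Each edge contributes the two arcs of face normals along it and the great-circle arcs that join them at its ends. After stereographic projection, planar point location [EGS86] finds an extreme point in $O(\log n)$ time. Thus the values of all halfspaces can be compared with $z$ in $O(n\log n)$ expected time.

Sample $k=\lceil n^\alpha\rceil$ of the remaining halfspaces, for a small constant $\alpha>0$, and evaluate them by Lemma 2.3. Keep only the halfspaces whose value is below the smallest sampled value. In expectation, at most a fraction $1/(k+1)$ is kept. After an expected $O(1)$ rounds none is left, and the last minimum is $z^R$. The extreme points of $L_{\mathcal M}(z^R)$ that touch the halfspaces are the optimal locations. ∎

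### 5.3 Several polygons and polygons with holes

**Theorem 5.3** *Let $R\subseteq\mathbb R^2$ be a bounded polygonal region, possibly with holes and several components, whose boundary consists of $Q$ non-crossing edges. For positive weights, all optimal locations can be found deterministically in $O(n\log h)$ time.*

**Proof.** Assume $X^*\in int(R)$. As in Lemma 2.4, all optimal locations are boundary points visible from $X^*$. A rotational sweep finds the visible parts of the boundary in $O(Q\log Q)$ time, and they form a fan of $O(Q)$ segments. Theorem 3.5 and Lemma 2.5 then solve the problem in $O(n\log n)$ time. Run this algorithm in parallel with that of Theorem 5.2a, applied to the edges. ∎

## APPENDIX

We use the following form of Matoušek's partition theorem [Mat92]. Let $D\ge2$ be fixed. Given $k$ points in $\mathbb R^D$ and $2\le r\le\sqrt k$, one can divide the points deterministically, in $O(k\log r)$ time, into $O(r)$ classes of size $O(k/r)$. Each class is enclosed in a relatively open simplex, and every hyperplane crosses $O(r^{1-1/D})$ of these simplices. A hyperplane crosses a simplex if it meets it without containing it.

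**Proof of Lemma 2.2.** a) By quantifier elimination, $\Phi(a,b)$ is determined by the signs of a fixed finite list of polynomials. Map each $a$ to the vector of its monomials that occur in the list, and append its index to make the images distinct. For fixed $b$, each polynomial becomes an affine function on some $\mathbb R^D$.

Apply the partition theorem with $r=(c_0t)^D$ for a large constant $c_0$. Flag a class if the zero hyperplane of one of the nonconstant affine functions crosses its simplex. The flagged classes have $O(k/r^{1/D})\le k/t$ members, and all signs are constant on every other class. If $r>\sqrt k$, use singleton classes and flag none. In both cases there are $t^{O(1)}$ classes.

b) Round the probabilities to multiples of $1/(kt)$ with sum 1, changing each by at most $1/(kt)$. Regard the result as a list of $kt$ points and apply a). Move the mass of each class to its representative. Rounding and moving each change the probability of $\Phi(\cdot,b)$ by at most $1/t$. ∎

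**Proof of Lemma 2.3.** The argument follows [Cla95] and [CM96]. Take a $t$-partition of $\mathcal M$ for the relation $g_m(X)>z$. For a piece $P$, start with the set $S$ of representatives. In each of $d+2$ rounds, compute $X(S,P)$ and $z(S,P)$, and add to $S$ the classes flagged for this pair.

Let $B$ be the set given by Lemma 2.1 for $\mathcal M$ and $P$. If $z(S,P)<z(\mathcal M,P)$, some $m\in B\setminus S$ has $g_m(X(S,P))>z(S,P)$. No representative satisfies this inequality, so $m$ is added. The last round therefore yields $z(\mathcal M,P)$ and, by uniqueness, $X(\mathcal M,P)$. Every set that is evaluated has size at most $t^c+(d+1)M/t$.

For one piece, take $t=4(d+2)^2$ and evaluate these sets recursively, solving sets of bounded size directly. The running time satisfies

$$\tau(M)\le(d+2)\,\tau\big(t^c+(d+1)M/t\big)+O(M),$$

so $\tau(M)=O(M)$. For $k$ pieces, compute one partition with $t=k+1$ and evaluate the sets by this linear algorithm. Each piece then costs $O(t^c+M/t)$. ∎
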